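# MONOTONICITY AND THE MONKEY PRIORS: A SELF-CONSISTENT BAYESIAN ARGUMENT FOR MAXIMUM ENTROPY

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolpert and Strauss observed that a first-principles argument for the entropic prior which leaves α free is not self-consistent, because integrating out α destroys the form that was derived. We give an argument without this defect. Our images are probability measures on a continuum, and the prior mean is an atomless default model. One observes the exact masses of two sets that are independent under the default model, and estimates their 2×2 table by its posterior mean.

We prove that if this estimate is always monotone in the observations, then the image is quantized: its atoms have equal masses, and its atomless part is determined by that part's total mass. The estimate is in addition strictly monotone, and depends on the sets only through their default masses, if and only if the prior is a mixture over n of the empirical distribution of n independent points. The estimate is then the one given by Shannon entropy, although neither a product rule nor a variational principle was assumed. The Rényi, Tsallis and Burg answers to these problems are posterior means only for trivial priors. Finally, for linear data in gaussian noise and sufficiently small quanta, we bound the errors of the maximum entropy image and of the classic evidence formula, with α = n.

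> "... having no information about interaction encoded in constraints (i.e., having independent constraints) is not the same as having no correlations among systems."
> \- P. Jizba and J. Korbel, in [13]

## 1 Introduction

Classic maximum entropy reconstruction [9, 19] has two steps. A first-principles argument supplies a prior proportional to $e^{\alpha S(f)}$, and the evidence procedure then sets α. Wolpert and Strauss [22] questioned both steps. Against the first, they showed that a nontrivial mixture of such priors is not of the same form. A Bayesian who accepts the argument but is unsure of α therefore holds a prior that the argument forbids.

Can a first-principles argument survive the marginalization of its own hyperparameter and still lead to maximum entropy? The existing foundations do not settle this.

Axiomatic treatments such as [4, 17] constrain a rule for selecting one image, without asking whether the rule is a posterior mean. In Shore and Johnson's version [17], Shannon entropy is singled out by requiring that separate constraints on independent variables produce a product distribution. Critics regard this as assuming the conclusion. When it is weakened, the whole Rényi family is allowed [13, 20, 21].

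Bayesian treatments obtain entropy maximization in a limit, starting from a chosen prior [3, 6, 10]. Different priors give different entropies [6, 16], and exact agreement with conditioning fails in general [5, 8]. Brewer [2] interprets mixtures of canonical distributions as maximum entropy distributions under other constraints, which addresses a different question from that of selecting the prior.

In this paper we start from an arbitrary prior and impose a qualitative condition on its posterior mean. Roughly, finding more mass in a set should not lower the estimated mass of either of its two parts. Sections 2 and 3 state the condition and give examples. Section 4 proves that it forces quantization. Section 5 contains the main result: a prior follows a strictly monotone rule exactly when it is a mixture of "monkey" priors. The disputed product rule is thus a consequence. The hyperparameter appears as the number of quanta, and every hyperprior is allowed. Section 6 returns to the evidence procedure, and section 7 examines the assumptions.

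The closest earlier work is Jaynes's study of particular priors in this problem [12]. In kind, our result resembles Johnson's characterization of Dirichlet priors by their predictions [23], and the characterization of mixed binomial point processes by symmetry [14]. We assume neither a formula for the predictions, nor symmetry of the prior, nor that the image is discrete.

The characterization concerns normalized positive images, posterior means, and sets that may be arbitrarily small and finely divided. We do not claim that non-monotone priors perform badly in practice.

## 2 What is a kangaroo problem?

The name comes from Gull and Skilling [11]. Given the proportion of kangaroos with blue eyes and the proportion that are left-handed, what proportion should we estimate to be both?

Let $m$ be Lebesgue measure on $\Omega=[0,1]$. An *image* $f$ is a Borel probability measure on Ω. A *prior* is the law of a random image with $E(f)=m$. (Any atomless default model on a standard Borel space is isomorphic to this one.)

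A *trait* is a finite union of intervals. Two traits $A,B$ form an *independent pair* if $a=m(A)$ and $b=m(B)$ lie in $(0,1)$ and $m(A\cap B)=ab$. Write
$$X=f(A),\qquad Y=f(B),\qquad T=f(A\cap B).$$
We observe $(X,Y)=(x,y)$. An estimate $t$ of $T$ determines the table
$$(t,\;x-t,\;y-t,\;1-x-y+t).$$
Its entries are non-negative when $t$ lies between $t_-=\max(0,x+y-1)$ and $t_+=\min(x,y)$.

A function Φ on $[0,1]^2$ with $t_-\le\Phi\le t_+$ is *monotone* if, for $h\ge0$,
$$0\le\Phi(x+h,y)-\Phi(x,y)\le h,\qquad 0\le\Phi(x,y+h)-\Phi(x,y)\le h. \tag{1}$$
So raising $x$ lowers neither of the two entries inside $A$, and likewise for $y$ and $B$. (These functions are known as quasi-copulas [7].) We call Φ *strictly monotone* if also $\Phi(x,y)\ne\Phi(x,y')$ whenever $y\neq y'$ and both tables have four positive entries.

A *prior is monotone* if for every independent pair there is a monotone Φ with
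$$E(T\mid X,Y)=\Phi(X,Y)\quad\text{almost surely}. \tag{2}$$
Here Φ may depend on $A$ and $B$ in any way. Equation (2) is equivalent to
$$E\big[(T-\Phi(X,Y))\,g(X,Y)\big]=0 \tag{3}$$
for all continuous $g$, and then (3) holds for all bounded Borel $g$.

A *rule* is a family $\Phi_{a,b}$ indexed only by the default masses. It is (strictly) monotone if each member is. A prior *follows* the rule if (2) holds with $\Phi=\Phi_{a,b}$ for every independent pair. No regularity in $a$ and $b$ is assumed.

Maximizing the Shannon entropy $S(f)=-\int\log(df/dm)\,df$ subject to the observations gives the *product rule* $\Phi_{a,b}(x,y)=xy$. This rule is strictly monotone. Theorem 3 shows that the rules of the competing entropies are too, so the condition by itself favors none of them.

## 3 The monkeys case

The *monkey prior* $M_n$ [10] is the law of
$$f=\frac1n\sum_{j=1}^n\delta_{\omega_j},\qquad \omega_1,\dots,\omega_n\ \text{independent with law } m.$$
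Let $M_\infty$ be the prior under which $f=m$.

Under $M_n$, the indicators $1_A(\omega_j)$ and $1_B(\omega_j)$ of an independent pair form two independent sequences of coin tosses. Given their sums, they are independent random arrangements. Hence
$$E(T\mid n,X,Y)=XY, \tag{4}$$
which is the usual hypergeometric mean. This also holds for $n=\infty$. The right side does not involve $n$, so every mixture of monkey priors follows the product rule.

It helps to see informally how other priors go wrong. Suppose the image consists of point sources of varied strengths, and $A$ and $B$ are small. If $x$ and $y$ are large and equal, the natural explanation is one source lying in both traits, so $T$ is estimated to be large. If $y$ is then doubled, the natural explanation is two different sources, and the estimate falls.

Suppose instead that the prior is shared between two smooth images. One can choose traits whose masses barely distinguish the two, while the mass of their intersection distinguishes them clearly. A tiny change in $x$ then moves the estimate by more than (1) permits.

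The next section turns these two observations into a proof.

## 4 Monotonicity forces quantization

We use the standard measurable decomposition of a random measure [14],
$$f=\nu+\sum_{j\ge1}p_j\delta_{\omega_j},\qquad s=\sum_j p_j,$$
where ν is atomless and the $\omega_j$ are distinct. "Step function" will mean a function that is constant on the cells of some dyadic partition.

We first show that traits can be replaced by random labels. Let $\pi=(\pi_{11},\pi_{10},\pi_{01},\pi_{00})$ be non-negative step functions summing to one, with
$$\int(\pi_{11}+\pi_{10})\,dm=a,\qquad \int(\pi_{11}+\pi_{01})\,dm=b,\qquad \int\pi_{11}\,dm=ab,$$
where $a,b\in(0,1)$. Given $f$, assign the atoms independent labels, atom $j$ receiving label $c$ with probability $\pi_c(\omega_j)$. The two digits of its label, $A_j$ and $B_j$, say whether it is "in $A$" and "in $B$". Put
$$F_c=\int\pi_c\,d\nu+\sum_{j\text{ labelled }c}p_j,$$
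$$T=F_{11},\qquad X=F_{11}+F_{10},\qquad Y=F_{11}+F_{01}.$$

**Lemma 1:** If the prior is monotone, then for every such π these variables satisfy (2) for some monotone Φ. If the prior follows a monotone rule, one can take $\Phi=\Phi_{a,b}$.

**Proof:** Cut Ω into $N=2^k$ equal cells on which π is constant. View each cell as a circle, divide it into four arcs of relative lengths $\pi_c$, and rotate the arcs by a uniform angle, independently for each cell. Let $R$ be the vector of angles. Every value of $R$ defines an independent pair of traits with default masses exactly $a$ and $b$. Let $F^N(f,R)$ be the table of that pair.

Fix two images $f,f'$ with no common atom, and let $R$ be random. Each point ω has label distribution $\pi(\omega)$, and different cells are independent. The contribution of ν to $F^N_c$ has mean $\int\pi_c\,d\nu$. Its variance is at most the largest ν-mass of a cell, which tends to zero. Any finite set of atoms eventually occupies distinct cells, and the remaining atoms can be made to have arbitrarily small total mass. So $(F^N(f,R),F^N(f',R))$ converges in law to a pair of independent vectors, distributed as $F$ given $f$ and $F$ given $f'$.

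Two independent draws from the prior almost surely have no common atom, because $E(f)=m$ gives no mass to a countable set. For continuous $G$, the first two moments of $E[G(F^N)\mid R]$ therefore converge to $EG(F)$ and $(EG(F))^2$. Thus $E[G(F^N)\mid R]\to EG(F)$ in probability. Using a countable dense set of functions $G$, we can choose non-random $R_N$ such that $F^N(f,R_N)$ converges in law to $F$.

For these traits (3) holds with monotone functions $\Phi_N$. By (1) and the Arzelà–Ascoli theorem, a subsequence converges uniformly to a monotone Φ, and (3) passes to the limit. If the prior follows a rule, every $\Phi_N$ is $\Phi_{a,b}$. QED.

**Theorem 1:** Under a monotone prior, almost surely all atoms of $f$ have the same mass, so that there are finitely many. Moreover ν is almost surely a function of $s$.

**Proof:** *The atoms.* Take π constant, with $A_j$ and $B_j$ independent and each equal to one with probability ε. Let $\Phi_\varepsilon$ be given by Lemma 1. Along some sequence $\varepsilon\to0$ these functions converge uniformly to a monotone $\Phi_0$.

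Given $f$, draw indices $I,J$ independently of each other and of the labels. Each equals $j\ge1$ with probability $p_j$, and equals 0 with probability $1-s$. Set $p_0=0$ and $A_0=B_0=\varepsilon$. Then $XY$ is the average of $A_IB_J$ over $I$ and $J$. So for bounded $G$,
$$\varepsilon^{-2}E[XY\,G(T,X,Y)]=E'[G(T,X,Y)].$$
Under $E'$, atom $I$ is forced into $A$ if $I\ne0$, and atom $J$ is forced into $B$ if $J\neq0$. The laws of $(f,I,J)$ and of all other indicators are unchanged.

Under $E'$, each of $|X-p_I|$, $|Y-p_J|$ and $|T-p_I1_{I=J}|$ has mean at most ε. Apply (3) with the test function $\varepsilon^{-2}xy\,g(x,y)$, for continuous $g$, and pass to the limit:
$$E\big[(p_I1_{I=J}-\Phi_0(p_I,p_J))\,g(p_I,p_J)\big]=0. \tag{5}$$
This extends to bounded Borel $g$.

Taking $g$ to be the indicator of $\{x\ne y\}$ shows that $\Phi_0(p_I,p_J)=0$ almost surely on $\{p_I\ne p_J\}$. Taking the indicator of $\{x=y,\ \Phi_0(x,x)=0\}$ gives
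$$E\big[p_I^2;\ \Phi_0(p_I,p_I)=0\big]=0.$$
So $\Phi_0(p_I,p_I)>0$ almost surely on $\{p_I>0\}$. On the event $\{0<p_I<p_J\}$ we would therefore have
$$0<\Phi_0(p_I,p_I)\le\Phi_0(p_I,p_J)=0.$$
That event must be null. But it has positive conditional probability given any image with two unequal atoms. This proves the first claim. Write $p$ for the common mass, with $p=0$ if there are no atoms.

*The atomless part.* Let $u$ be a step function with $|u|\le1$ and $\int u\,dm=0$, and put $Z=\int u\,d\nu$. For $\varepsilon\le1/4$ define π by
$$\pi_{11}=\varepsilon^2(1+u),\qquad \pi_{11}+\pi_{10}=\varepsilon+\varepsilon^3u,\qquad \pi_{11}+\pi_{01}=\varepsilon .$$
Here $a=b=\varepsilon$. Let $\Phi_\varepsilon$ now be the function that Lemma 1 gives for this π.

Let $\mathcal E$ be the event that every atom is labelled 00. There are finitely many atoms, so $P(\mathcal E)\to1$. On $\mathcal E$,
$$X=\varepsilon(1-s)+\varepsilon^3Z,\qquad Y=\varepsilon(1-s),\qquad T=\varepsilon^2(1-s+Z).$$
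Let Ψ be $\varepsilon Y+(X-Y)/\varepsilon$, truncated to $[0,2\varepsilon^2]$. Then $T=\Psi$ on $\mathcal E$, and $\mathcal E\subset\mathcal C=\{X\le2\varepsilon\}$.

The atomless part contributes at most $2\varepsilon^2$ to $T$. On $\mathcal C$, an atom can be labelled 11 only if $p\le2\varepsilon$. Hence
$$E\big[|T-\Psi|;\mathcal C\big]\le4\varepsilon^2P(\mathcal E^c)+2\varepsilon^2P(0<p\le2\varepsilon)=o(\varepsilon^2).$$
Both $\mathcal C$ and Ψ are determined by $(X,Y)$. So the conditional Jensen inequality gives $E[|\Phi_\varepsilon(X,Y)-\Psi|;\mathcal C]=o(\varepsilon^2)$.

On $\mathcal E$, replacing $X$ by $\varepsilon(1-s)$ changes $\Phi_\varepsilon$ by at most $\varepsilon^3$, by (1). Therefore
$$\varepsilon^{-2}\,\Phi_\varepsilon\big(\varepsilon(1-s),\varepsilon(1-s)\big)\longrightarrow 1-s+Z\quad\text{in probability}. \tag{6}$$
The left side is a function of $s$, so $Z$ is almost surely a function of $s$. Finally, ν is determined by its total mass $1-s$ and its integrals against the countably many Haar functions. QED.

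In particular, the only monotone prior on atomless images is $M_\infty$. This excludes every non-degenerate prior on densities. Theorem 1 also excludes every prior that produces infinitely many atoms, such as the Dirichlet and Pitman–Yor processes.

## 5 The priors that follow a rule

**Theorem 2:** For a prior with mean $m$, the following are equivalent.

(a) It follows some strictly monotone rule.

(b) It follows the product rule.

(c) It equals $\sum_nP(n)M_n$ for some distribution $P(n)$ on $\{1,2,\dots,\infty\}$.

**Proof:** Section 3 shows that (c) implies (b), and (b) clearly implies (a). Assume (a).

*Step 1: the atomless part is uniform.* In (6) we can take $\Phi_\varepsilon=\Phi_{\varepsilon,\varepsilon}$ whatever $u$ is. Comparing with $u=0$ gives $Z=0$ almost surely. So $\nu=(1-s)m$. When $s>0$, Theorem 1 now gives
$$f=(1-s)m+\frac sn\sum_{j=1}^n\delta_{\omega_j}$$
for a finite random $n$. When $s=0$ we have $f=m$, and we set $n=\infty$.

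*Step 2: $s$ is 0 or 1.* Choose $a,b\in(0,1)$ with $1,a,b$ linearly independent over the rationals, and take π constant. On $\{s>0\}$, let $U,V,W$ be the fractions of the atoms that are in $A$, in $B$, and in both. Then
$$X-a=s(U-a),\qquad Y-b=s(V-b),\qquad T=(1-s)ab+sW.$$

The pair $(X,Y)$ equals $(a,b)$ only if $s=0$, and otherwise it determines $(s,U,V)$. Indeed, if two triples give the same pair, then $(U-a)(V'-b)=(U'-a)(V-b)$. That is,
$$(UV'-U'V)+a(V-V')+b(U'-U)=0.$$
The coefficients are rational, so $U=U'$ and $V=V'$, and then $s=s'$. The inverse map is Borel, being affine on each of countably many segments.

As in (4), $E(W\mid s,n,U,V)=UV$. By Lemma 1, almost surely on $\{s>0\}$,
$$\Phi_{a,b}(X,Y)=(1-s)ab+sUV.$$
Given $f$, both $(U,V)=(0,0)$ and $(U,V)=(0,1)$ have positive probability. So if $P(0<s<1)>0$, there is an $s\in(0,1)$ with
$$\Phi_{a,b}\big((1-s)a,(1-s)b\big)=(1-s)ab=\Phi_{a,b}\big((1-s)a,(1-s)b+s\big).$$
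Both tables are entrywise at least $1-s$ times the default table, so their entries are positive. This contradicts strict monotonicity.

*Step 3: the answers are products.* Let $a,b$ now be arbitrary. For constant π the argument for (4) gives $E(T\mid X,Y)=XY$. Hence
$$\Phi_{a,b}(k/n,l/n)=kl/n^2\qquad(0\le k,l\le n) \tag{7}$$
for every finite $n$ with $P(n)>0$. Also $\Phi_{a,b}(a,b)=ab$ if $P(\infty)>0$. Under any π with the same $a$ and $b$, these are almost surely the only values that $(X,Y)$ takes. By Lemma 1,
$$E(T\mid X,Y)=XY\quad\text{for every }\pi. \tag{8}$$

*Step 4: the positions are independent.* List the atoms in uniformly random order. Let β be a step function with values in $(0,1)$, and let $u$ be a sufficiently small step function with $\int u\,dm=0$. Define π as follows. A point is in $B$ with probability β. It is then in $A$ with probability $\frac12$ if it is in $B$, and with probability $\frac12+u/(1-\beta)$ if it is not. This gives $a=\frac12$, $b=\int\beta\,dm$ and $\int\pi_{11}\,dm=ab$, as required.

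If $n=\infty$ then $T=XY$. For finite $n$, write $T-XY=(1-Y)T-Y(X-T)$ and average over the $A_j$:
$$E(T-XY\mid f,B_1,\dots,B_n)=-\frac Yn\sum_{j=1}^n\frac{(1-B_j)\,u(\omega_j)}{1-\beta(\omega_j)}.$$
Multiply by $Y^{k-1}$ and take expectations. By (8) and the symmetry of the ordering,
$$E\Big[u(\omega_1)\Big(\frac{B_2+\dots+B_n}{n}\Big)^k;\ n<\infty\Big]=0\qquad(k\ge1). \tag{9}$$
By linearity, $u$ no longer needs to be small.

For $n>r\ge1$ with $P(n)>0$, put
$$c_{n,r}=E\big[u(\omega_1)\beta(\omega_2)\cdots\beta(\omega_{r+1})\mid n\big].$$
Expand the power in (9) and group the terms by their number $r$ of distinct indices:
$$\sum_{r=1}^k{k\brace r}\sum_{r<n<\infty}P(n)\,(n-1)\cdots(n-r)\,n^{-k}\,c_{n,r}=0.$$
The Stirling numbers ${k\brace r}$ are positive. Replacing β by $t\beta$, for $0<t\le1$, multiplies the $r$-th term by $t^r$. So each inner sum vanishes, for every $k\ge r$.

Fix $r$. The inner sum converges absolutely when $k=r$. Suppose there were a smallest $n_0$ with $P(n_0)c_{n_0,r}\ne0$. Multiplying the sum by $n_0^k$ and letting $k\to\infty$ would give a non-zero limit, by dominated convergence. Hence all the $c_{n,r}$ vanish.

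Now fix a finite $n\ge2$ with $P(n)>0$, and take $r=n-1$. On the step functions of any one dyadic partition, $c_{n,n-1}$ is a homogeneous polynomial in β that vanishes on an open set. By symmetry and polarization,
$$E\big[u(\omega_1)\beta_2(\omega_2)\cdots\beta_n(\omega_n)\mid n\big]=0$$
for all step functions $\beta_2,\dots,\beta_n$. So $E[\prod_j\beta_j(\omega_j)\mid n]$ is unchanged when $\beta_1$ is replaced by the constant $\int\beta_1\,dm$. By symmetry we can replace each $\beta_j$ in turn. Thus, given $n$, the positions are independent with law $m$.

The case $n=1$ remains. The whole prior has mean $m$, and so does every other component. So if $P(1)>0$, the single atom has law $m$ as well. QED.

Theorem 2 answers the objection of [22]. Condition (a) mentions no hyperparameter. It produces one, the number of quanta, and it still holds after that number is integrated out against any hyperprior. The hyperprior is determined by the prior, since $n$ can be read off from $f$.

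The theorem also decides among entropies. Let φ be twice continuously differentiable on $(0,\infty)$ with $\varphi''>0$, and let $\varphi(0)$ be its limit at zero. The *φ-rule* chooses the table $(F_c)$ with the observed margins that minimizes $\sum_cm_c\,\varphi(F_c/m_c)$, where $(m_c)$ is the default table. If $x$ or $y$ is 0 or 1, only one table is possible and the rule returns it.

Shannon entropy corresponds to $\varphi(z)=z\log z$. The Rényi and Tsallis entropies of order $q\ne1$ correspond to $\varphi'(z)=z^{q-1}/(q-1)$, and Burg entropy to the case $q=0$ of that formula.

**Theorem 3:** Every φ-rule is strictly monotone, so a prior that follows one is a mixture of monkey priors. If that mixture has $P(n)>0$ for some finite $n\ge3$, then on $(n^{-2},\infty)$ the function φ is a positive multiple of $z\log z$ plus an affine function. If $\varphi'(z)=z^{q-1}/(q-1)$ with $q\ne1$, only $M_1$ and $M_\infty$ can occur in the mixture.

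**Proof:** For $x,y\in(0,1)$ and $t_-<t<t_+$, the derivative of the objective is
$$H(t,x,y)=\varphi'\Big(\frac t{ab}\Big)+\varphi'\Big(\frac{1-x-y+t}{(1-a)(1-b)}\Big)-\varphi'\Big(\frac{x-t}{a(1-b)}\Big)-\varphi'\Big(\frac{y-t}{(1-a)b}\Big).$$
Set $H=-\infty$ for $t\le t_-$ and $H=+\infty$ for $t\ge t_+$. Then $\Phi_{a,b}(x,y)=\sup\{t:H(t,x,y)<0\}$.

The function $\varphi'$ is increasing, and $t_\pm$ both satisfy (1). It follows that
$$H(t,x+h,y)\le H(t,x,y)\le H(t+h,x+h,y).$$
This and its counterpart for $y$ give (1) inside the square. Since $t_-=t_+$ on the boundary, (1) extends there by continuity. A minimizing table with positive entries has $H=0$, and $H$ is strictly decreasing in $y$ where it is finite. So the rule is strictly monotone, and Theorem 2 applies.

Suppose $P(n)>0$ with $2\le n<\infty$. By (7), $H(n^{-2},n^{-1},n^{-1})=0$ for all $a$ and $b$. Put $\psi(w)=\varphi'(e^w)$ and
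$$\rho=\log\frac1{na},\qquad\bar\rho=\log\frac{1-1/n}{1-a}.$$
Define $\sigma,\bar\sigma$ from $b$ in the same way. The equation becomes
$$\psi(\rho+\sigma)+\psi(\bar\rho+\bar\sigma)=\psi(\rho+\bar\sigma)+\psi(\bar\rho+\sigma),\qquad\rho,\sigma>-\log n, \tag{10}$$
where $e^{-\bar\rho}-1=-(e^{-\rho}-1)/(n-1)$.

For the power functions, (10) says that
$$\big(e^{(q-1)\rho}-e^{(q-1)\bar\rho}\big)\big(e^{(q-1)\sigma}-e^{(q-1)\bar\sigma}\big)=0.$$
This fails when $\rho$ and $\sigma$ are non-zero, which proves the last claim.

In general, differentiating (10) in σ at zero gives $\psi'(\rho)=\psi'(\bar\rho)$. The map $\rho\mapsto\bar\rho$ sends $(-\log n,\infty)$ into itself, and for $n\ge3$ its iterates converge to zero. So $\psi'=\psi'(0)$ on that interval, and ψ is affine there.

Finally take $\rho=\sigma\in(-\log n,0)$. Then $\bar\rho>0$, so every argument in (10) other than $2\rho$ lies in $(-\log n,\infty)$. The same affine formula therefore holds at $2\rho$. Thus $\varphi'(z)=c\log z+c'$ for $z>n^{-2}$, and $c>0$ because $\varphi''>0$. QED.

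Under $M_1$ the observations determine the table, and under $M_\infty$ it is known in advance. So a Rényi, Tsallis or Burg rule is followed only by priors that leave nothing to estimate. If instead $P(n)>0$ for infinitely many $n$, then φ has the Shannon form on all of $(0,\infty)$.

## 6 Using the monkey priors for other data

What remains of the evidence procedure for the priors of Theorem 2? In a kangaroo problem it gives exactly the hierarchical estimate of $T$, by (4). For the full posterior, the distributions $P(f\mid n,D)$ are mutually singular, so its total variation error is exactly $1-P(n_{ev}\mid D)$.

We now relate these priors to the formulas used in practice. Let $K:\Omega\to\mathbb R^\ell$ be bounded and measurable, and write $Kf=\int K\,df$. Let $D$ be $Kf$ plus standard gaussian noise, and put $\chi^2(f)=|D-Kf|^2$.

Fix a finite $n$. Let $f^*$ maximize $nS-\chi^2/2$, so that it is the maximum entropy image for $\alpha=n$. Define
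$$\xi=\frac{K-Kf^*}{n},\qquad\Lambda=n\int\xi\xi^{\mathsf T}df^*,\qquad\delta=\frac{\operatorname{diam}K(\Omega)}n,\qquad L^2=1+\operatorname{tr}\Lambda.$$
Thus δ is the largest signal, in units of the noise, produced by moving one quantum. The classic evidence formula [9], for normalized images, is
$$Q(n)=(2\pi)^{-\ell/2}\,e^{nS(f^*)-\chi^2(f^*)/2}\,\det(I+\Lambda)^{-1/2}.$$

The next result is a non-asymptotic version of familiar approximations [1, 3]; see [15] for related rates. Its proof uses the standard devices of exponential tilting and Lindeberg replacement.

**Theorem 4:** Let $\bar f$ be the posterior mean under $M_n$. There is an absolute constant $C$ such that, whenever $\delta L\le1/4$,
$$\Big\|\frac{d\bar f}{df^*}-1\Big\|_{L^2(f^*)}\le C\delta^2L^2,\qquad\Big|\log\frac{P(D\mid n)}{Q(n)}\Big|\le C\delta L^5.$$

**Proof:** Let $r$ minimize the coercive convex function $n\log\int e^{r\cdot K/n}dm-r\cdot D+|r|^2/2$, and let $f^*$ have density proportional to $e^{r\cdot K/n}$. Stationarity gives $r=D-Kf^*$, and $\log(df^*/dm)=r\cdot\xi-S(f^*)$. This is indeed the maximizer: the objective at any other $f$ is smaller by $n\,\mathrm{KL}(f\|f^*)+|Kf-Kf^*|^2/2$.

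For $f=n^{-1}\sum_j\delta_{\omega_j}$, put $W=\sum_j\xi(\omega_j)$. Then $\chi^2(f)=|r-W|^2$, so
$$e^{-\chi^2(f)/2}\prod_jm(d\omega_j)=e^{nS(f^*)-\chi^2(f^*)/2}\;e^{-|W|^2/2}\prod_jf^*(d\omega_j). \tag{11}$$
Under $\prod_jf^*$, the summands of $W$ are centered and bounded by δ, and $W$ has covariance Λ.

We need one moment bound. Suppose $E|U|^2\le L^2$, and let $\langle\cdot\rangle$ denote expectation after reweighting by $e^{-|U|^2/2}$. Jensen's inequality gives $\langle e^{|U|^2/2}\rangle=1/Ee^{-|U|^2/2}\le e^{L^2/2}$. Applying it again,
$$\big\langle e^{|U|^2/(2L^2)}\big\rangle\le e^{1/2}. \tag{12}$$

*The posterior mean.* Put $U=W-\xi(\omega_1)$. By (11), given the other points, the posterior density of $\omega_1$ relative to $f^*$ is $e^v$. Here $v=-\xi\cdot U-|\xi|^2/2-\log z$, and $z$ is the normalizer. Jensen's inequality and Hoeffding's lemma give
$$-\delta^2/2\le\log z\le\min\big(\delta|U|,\ \delta^2|U|^2/2\big).$$
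Hence $|e^v-1+\xi\cdot U|\le C\delta^2(1+|U|)^2e^{2\delta|U|}$.

Average this over the posterior, using $|U|\le|W|+1$ and (12) for $W$. Since $\bar f$ is the posterior law of each point, $h=d\bar f/df^*-1$ satisfies
$$h=-(n-1)\,\xi\cdot\int\xi h\,df^*+R,\qquad\sup|R|\le C\delta^2L^2.$$
Multiply by $h$ and integrate against $f^*$. The first term on the right contributes a non-positive amount, so $\|h\|^2\le\|h\|\sup|R|$. This is the first bound.

*The evidence.* By (11) we must compare $Ee^{-|W|^2/2}$ with $\det(I+\Lambda)^{-1/2}$, which is its value for gaussian $W$. Replace the summands one at a time by independent centered gaussians of covariance $\Lambda/n$.

At one step, let $U$ be the sum of the other terms, and let $w$ be either version of the current term. Put $\tau^2=E|w|^2=\operatorname{tr}\Lambda/n\le\delta^2$. By Jensen's inequality,
$$\frac{Ee^{-|U+w|^2/2}}{Ee^{-|U|^2/2}}=E_w\big\langle e^{-w\cdot U-|w|^2/2}\big\rangle\ge e^{-\tau^2/2}.$$
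The Taylor terms through order two in $w$ have the same mean for both versions. The remainder is at most $|w|^3(1+|U|+|w|)^3e^{|w||U|}$.

For the bounded version, (12) bounds the mean remainder by $C\delta\tau^2L^3$. For the gaussian version, write $w=\tau w'$. Then $Ee^{|w'|^2/4}\le\sqrt2$ and $|w||U|\le(|w'|^2+|U|^2/L^2)/8$, so the mean remainder is at most $C\tau^3L^3$.

Each replacement therefore changes the logarithm by at most $C\delta\tau^2L^3$. The $n$ replacements change it by at most $C\delta L^5$. QED.

For example, if $K$ and $D$ are both scaled by $\sqrt n$, then $f^*$ and Λ stay fixed. The two errors are then $O(1/n)$ and $O(n^{-1/2})$, however far $f^*$ is from $m$. The theorem does not say that the bounds are small at the values of $n$ favored by a given data set. That must be checked by computing δ and $L$.

The entropic prior behaves quite differently. Its lack of a useful continuum limit is known (see [18]), and for normalized images it can be seen directly. On $N$ equal pixels, take $P(f\mid\alpha)\propto e^{\alpha S(f)}\prod_if_i^{-1/2}$ with $\alpha\ge0$.

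At $\alpha=0$, Jensen's inequality gives $E(-S)\le\log(N\,E\sum_if_i^2)\le\log3$, and $E(-S)$ decreases with α. If some $f_i\ge\eta>e/N$, then $-S\ge\eta(\log(N\eta)-1)$. So $E\max_if_i\to0$ as $N\to\infty$, uniformly in α. By symmetry among the pixels,
$$\operatorname{Var}\int g\,df\le\|g\|_\infty^2\,E\max_if_i$$
for bounded $g$. Thus the entropic prior converges to $M_\infty$ under any hyperpriors, and for fixed $K$ and $D$ its exact evidence becomes constant in α. On fine grids, then, the dependence of $Q$ on α is not that of the entropic prior's evidence. Where the bound of Theorem 4 is small, it is that of the monkey priors' evidence.

## 7 Variations on the conditions

Exact agreement with a rule can be relaxed. Let $P_N$ be priors with mean $m$, for instance on increasingly fine pixel grids. Suppose that for one strictly monotone rule and every independent pair,
$$E_N\big|E_N(T\mid X,Y)-\Phi_{a,b}(X,Y)\big|\to0.$$
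The space of priors is weakly compact. A limit point has mean $m$, so it almost surely puts no mass on the endpoints of a trait. Hence (3) passes to the limit, and every limit point is a mixture of monkey priors. For the Rényi, Tsallis and Burg rules, every limit point is a mixture of $M_1$ and $M_\infty$.

This is compatible with large-deviation derivations of other entropies [6, 16], in which the priors concentrate on a single image. We make no claim about a fixed grid on which only unions of pixels may be observed.

Strictness cannot be dropped from Theorem 2. Fix $s\in(0,1)$ and let $f=(1-s)m+s f'$, with $f'$ drawn from a monkey prior. Cut the $x$-axis into lengths $(1-s)a$, $s$, $(1-s)(1-a)$, and cut the $y$-axis likewise using $b$. Spread mass $s$ uniformly on the central square, and spread $1-s$ times the default table uniformly on the four corner rectangles. The resulting distribution has uniform margins, so its distribution function satisfies (1). In the notation of Step 2, it equals $(1-s)ab+sUV$ on the central square. So this prior, which has a uniform background, follows a monotone rule.

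Nor can we drop the requirement that the rule depend only on $a$ and $b$. If $f$ has two atoms of mass $1/2$, the table is forced unless $x=y=1/2$. At that point a convex combination of $t_-$ and $t_+$ matches any posterior mean. Every such prior is therefore monotone, however its two positions depend on each other. Monotonicity alone makes the quanta equal, and using one rule for all traits makes their positions independent.
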